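# Decompositions of the augmented Lagrangian method under a duality gap: an exact convergence criterion, and the limit value for definable convex programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard convergence proofs for the alternating direction method of multipliers (ADMM) and the modified hybrid decomposition of the augmented Lagrangian method (MHD-ALM) need a Lagrange multiplier, which a solvable convex program may not have. We study a class of prediction-correction methods containing both, with constant parameters and solvable subproblems, assuming neither a multiplier nor strong duality. For every closed convex program with finite optimal value, we give a necessary and sufficient condition for the objective value at the averaged iterate to converge to the optimal value. If the objective is definable in an o-minimal structure and the primal and dual optimal values are finite, the mean objective value converges to $\varphi(\beta)-\beta\varphi'(\beta)$. Here $\beta$ is the penalty parameter and $\varphi$ is an explicit concave value function. If the objective is moreover semialgebraic, the objective values themselves converge to this limit at a polynomial rate. The proof expands the orbits of an arbitrary semialgebraic nonexpansive map in finitely many fractional powers, up to a logarithmic error. As a consequence, the conjecture of Ryu, Liu and Yin that Douglas–Rachford splitting must fail under a duality gap is false, even for semidefinite programs.

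**Keywords:** Augmented Lagrangian method; Separable convex programming; Duality gap; Nonergodic convergence; Semialgebraic nonexpansive map

## 1 Introduction

Matrix recovery [1], conic programming and many other tasks lead to the separable convex program

$$p^*=\inf\Big\{\theta(x):=\sum_{i=1}^3\theta_i(x_i)\ \Big|\ r(x):=\sum_{i=1}^3A_ix_i-b=0\Big\},\tag{1}$$

where $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ are closed proper convex functions, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Set constraints are included in $\theta_i$ as indicator functions, and the third block may be absent. The augmented Lagrangian function and the dual optimal value are

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\langle\lambda,r(x)\rangle+\frac\beta2\|r(x)\|^2,\qquad d^*=\sup_\lambda\inf_x\mathcal L_0(x,\lambda).$$

For two blocks, the Gauss–Seidel decomposition of the augmented Lagrangian method (ALM) is ADMM [2]:

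$$\begin{cases}x_1^{k+1}\in\operatorname{argmin}_{x_1}\mathcal L_\beta(x_1,x_2^k,\lambda^k),\\ x_2^{k+1}\in\operatorname{argmin}_{x_2}\mathcal L_\beta(x_1^{k+1},x_2,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta r(x^{k+1}).\end{cases}\tag{2}$$

For more blocks, He *et al.* [3] combined the Jacobian decomposition with a correction step. Sun and Wang [4] then introduced MHD-ALM, which uses a hybrid decomposition and a constant step size $\alpha\in(0,2-\sqrt2)$, and analyzed it in the framework of He and Yuan [5].

Theorem 3.4 of [4] states that the objective error at the averaged iterate is $O(1/t)$, with a constant in which no optimal multiplier appears. The stated existence hypothesis is only that (1) has a solution. The proof, however, starts from a saddle point of $\mathcal L_0$, and a solvable problem need not have one. It may even have a duality gap $p^*-d^*>0$. This raises two questions. On exactly which problems do these methods find the optimal value, and what do they find on the others?

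Part of the picture is known. Pazy [6] identified the linear drift of a nonexpansive iteration without fixed points, and Raghunathan and Di Cairano [7] used the drift of ADMM to detect infeasible quadratic programs. Later, Ryu *et al.* [8] proved that under strong duality the mean and the lower limit of the objective values of ADMM and of Douglas–Rachford splitting (DRS) are correct, even without a multiplier. For $d^*<p^*$ they gave examples of failure, and conjectured that the lower limit of the DRS objective values is always smaller than $p^*$. Tsuchiya *et al.* [9] showed that infeasible interior-point methods for singular semidefinite programs produce a value between $d^*$ and $p^*$. More recently, Andrews *et al.* [10] treated the undecomposed ALM on possibly infeasible problems.

In this paper we show that the answers are governed by the product $|x|\,\|r(x)\|$, where $|x|=\|A_2x_2\|$ for ADMM and $|x|^2=\|A_2x_2\|^2+\|A_3x_3\|^2$ for MHD-ALM. Assuming that the subproblems are solvable, we prove the following.

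1. Let $p^*$ be finite. The objective value at the averaged iterate tends to $p^*$ if and only if $\liminf\theta(x^j)\ge p^*$ whenever $r(x^j)\to0$ and $|x^j|\,\|r(x^j)\|$ is bounded (Theorem 3.1).

2. Let $p^*$ and $d^*$ be finite, and let $\theta$ be definable in an o-minimal structure. The mean objective value tends to $\varphi(\beta)-\beta\varphi'(\beta)$ (Theorem 3.2), where
$$\varphi(\gamma)=\lim_{\varepsilon\downarrow0}\ \inf\big\{\theta(x)+\gamma|x|\,\|r(x)\|\ \big|\ \|r(x)\|\le\varepsilon\big\},\qquad\gamma>0.\tag{3}$$

3. If in addition $\theta$ is semialgebraic, no averaging is needed (Theorem 3.4). This gives counterexamples to the conjecture in [8].

The third result rests on an expansion of the orbits of semialgebraic nonexpansive maps (Theorem 3.3). Bewley and Kohlberg [11] obtained an expansion of this form for the Shapley operator of a finite stochastic game, and Kohlberg [12] treated piecewise linear maps. For general semialgebraic maps, the results known to us give only the linear term, with a power-type error [13, 14].

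Section 2 describes the class of methods and collects the geometric tools. Section 3 proves the theorems, Sect. 4 computes the limit in examples, and Sect. 5 lists remaining questions.

## 2 Preliminaries

Fix a matrix $B$ with $m$ rows, a square matrix $N$ of order $m+l$, and $\alpha,\beta>0$. Put $|x|=\|Bx\|$. The following scheme is the prototype of [5] for a block diagonal metric, written in coordinates in which that metric is Euclidean. Its state is $v=(y,\lambda/\sqrt\beta)\in\mathbb R^m\times\mathbb R^l$.

**A prototype algorithm for (1):**

*Prediction:* Given $v$, find $\hat x\in\operatorname{dom}\theta$, $\hat\lambda\in\mathbb R^l$ and $f\in\mathbb R^m$ such that

$$\theta(x)\ge\theta(\hat x)+\langle\hat\lambda,r(x)-r(\hat x)\rangle+\sqrt\beta\,\langle f,Bx-B\hat x\rangle\quad\text{for all }x,\tag{4}$$

$$v-\hat v=NF(v),\quad\text{where }\hat v=(\sqrt\beta B\hat x,\hat\lambda/\sqrt\beta),\quad F(v)=(f,\sqrt\beta\,r(\hat x)).\tag{5}$$

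*Correction:* Set $v^{k+1}=T(v^k):=v^k-\alpha F(v^k)$.

**Condition 2.1**

(i) The prediction step has a solution for every $v$.

(ii) The matrix $G=N+N^\top-\alpha I$ is positive semidefinite.

(iii) There is $c>0$ with $\|F(v^k)\|_G\ge c\|F(v^k)\|$ for all $k\ge1$, where $\|u\|_G^2=\langle u,Gu\rangle$.

Part (iii) is automatic if $G$ is positive definite, and is used only in Theorem 3.4. We write $(\hat x^k,\hat\lambda^k,f^k)$ for the prediction at $v^k$, and set

$$r^k=r(\hat x^k),\qquad\bar x^t=\frac1t\sum_{k=0}^{t-1}\hat x^k,\qquad\bar\lambda^t=\frac1t\sum_{k=0}^{t-1}\hat\lambda^k,\qquad\bar\theta_t=\frac1t\sum_{k=0}^{t-1}\theta(\hat x^k).$$

Replacing $(A_i,b,B,\lambda)$ by $(\sqrt\beta A_i,\sqrt\beta b,\sqrt\beta B,\lambda/\sqrt\beta)$ turns $\beta$ into $1$ and $\varphi(\gamma)$ into $\varphi(\beta\gamma)$. We therefore take $\beta=1$ in all proofs of Sect. 3.

**Definition 2.1** A sequence $\{x^j\}$ is *admissible* if $r(x^j)\to0$ and $|x^j|\,\|r(x^j)\|$ is bounded.

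"Definable" means definable in a fixed o-minimal structure on the real field [15]. Examples are the semialgebraic functions and the functions built from them with $\exp$ and $\log$ [16]. Definability and semialgebraicity are preserved by first-order formulas. We use the following standard facts.

**Lemma 2.1** ([15, Chaps. 3, 4, 7], [17, Chaps. 2, 3])

(i) *A definable function of $t>0$ is $C^1$ and monotone for large $t$.*

(ii) *The germs at $t=+\infty$ of semialgebraic functions, ordered by eventual sign, form a real closed field $K$. Each germ has a convergent expansion in decreasing integer powers of $t^{1/q}$ for some $q$, which may be differentiated termwise. A semialgebraic Lipschitz map on $\mathbb R^\nu$ extends by composition to a semialgebraic Lipschitz map on $K^\nu$.*

(iii) *Over any real closed field, semialgebraic sets and maps admit $C^3$ cell decompositions. Bounded semialgebraic functions of one variable have one-sided limits, and the mean value theorem and Taylor's formula hold. Every nonempty semialgebraic $S\subseteq K^d$ satisfies $\dim(\overline S\setminus S)<\dim S$ and $\dim\partial S<d$.*

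**Lemma 2.2** *A semialgebraic set of dimension $d$ over $K$ is a finite union of semialgebraic sets of smaller dimension and of sets of the following form: after a permutation of coordinates, the graph of a semialgebraic $C^3$ map $g$ on an open subset of $K^d$, with all $|\partial_jg_h|\le1$.*

*Proof* We may assume that the set is a $C^1$ cell of dimension $d$. Partition it according to which Plücker coordinate of the tangent space has the largest modulus. On each part, the projection to the corresponding $d$ coordinates has discrete, hence finite, fibers. Take a $C^3$ cell decomposition of the part with these coordinates first. Its $d$-dimensional cells are graphs over open cells. By Cramer's rule, each $\partial_jg_h$ is, up to sign, a Plücker coordinate divided by the largest one. □

## 3 Algorithm and its convergence

We first recall the method of [4] and place it in the framework of Sect. 2.

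**Algorithm: MHD-ALM**

*Step 0.* Fix $\alpha\in(0,2-\sqrt2)$, $\beta>0$ and $(x_2^0,x_3^0,\lambda^0)$.

*Step 1.* Compute
$$\begin{cases}\hat x_1^k\in\operatorname{argmin}_{x_1}\mathcal L_\beta(x_1,x_2^k,x_3^k,\lambda^k),\\ \hat x_2^k\in\operatorname{argmin}_{x_2}\mathcal L_\beta(\hat x_1^k,x_2,x_3^k,\lambda^k),\\ \hat x_3^k\in\operatorname{argmin}_{x_3}\mathcal L_\beta(\hat x_1^k,x_2^k,x_3,\lambda^k).\end{cases}$$

*Step 2.* Set $x_i^{k+1}=x_i^k-\alpha(x_i^k-\hat x_i^k)$ for $i=2,3$ and $\lambda^{k+1}=\lambda^k-\alpha\beta r(\hat x^k)$, and return to Step 1.

**Assumption 3.1** For each $i$ and each $c\in\mathbb R^l$, the function $\theta_i(x_i)+\frac\beta2\|A_ix_i-c\|^2$ attains its minimum.

This holds if the $A_i$ have full column rank. Some hypothesis of this kind is needed even when a saddle point exists [18].

**Lemma 3.1** *Under Assumption 3.1, MHD-ALM is an instance of the prototype algorithm with $Bx=(A_2x_2,A_3x_3)$, and ADMM is an instance with $Bx=A_2x_2$, $\alpha=1$ and $\hat x^k=x^{k+1}$. Both satisfy Condition 2.1.*

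*Proof* Step 1 depends on $x_i^k$ only through $y_i=A_ix_i^k$, and it is solvable for arbitrary $y_2,y_3,\lambda\in\mathbb R^l$. Put $f_i=y_i-A_i\hat x_i$ and $\hat\lambda=\lambda-r(\hat x)-f_2-f_3$. The optimality conditions are

$$A_1^\top\hat\lambda\in\partial\theta_1(\hat x_1),\qquad A_i^\top(\hat\lambda+f_i)\in\partial\theta_i(\hat x_i)\quad(i=2,3).$$

They give (4), and (5) holds with $N(f_2,f_3,r)=(f_2,f_3,f_2+f_3+r)$. The eigenvalues of $N+N^\top$ are $2$ and $2\pm\sqrt2$, so $G$ is positive definite.

For ADMM, delete the third block and take $\alpha=1$. Then $\|(f,r)\|_G^2=\|f+r\|^2$. For $k\ge1$ we have $A_2^\top\lambda^k\in\partial\theta_2(x_2^k)$, and hence $\langle f^k,r^k\rangle=\langle A_2(x_2^k-x_2^{k+1}),\lambda^k-\lambda^{k+1}\rangle\ge0$. Thus (iii) holds with $c=1$. □

*Remark 3.1* The proximal ALM with proximal term $\frac\beta2\|B(x-x^k)\|^2$ is the case $N=I$, $\alpha\in(0,2)$.

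From now on, $\{v^k\}$ is generated from an arbitrary $v^0$ by any instance of the prototype algorithm that satisfies Condition 2.1.

**Lemma 3.2** *The quantities $F(v)$, $\hat v$ and $\theta(\hat x)$ are uniquely determined by $v$. The map $F$ is monotone, and*

$$\|T(v)-T(v')\|^2\le\|v-v'\|^2-\alpha\|F(v)-F(v')\|_G^2.\tag{6}$$

*In particular, $\|F(v^k)\|$ is nonincreasing and $\hat v^k-v^k$ is bounded. For every $x$, with $u=(Bx,0)$,*

$$\theta(\hat x)-\theta(x)+\langle\hat\lambda,r(x)\rangle\le\langle F(v),\hat v-u\rangle\le\frac{\|v-u\|^2-\|T(v)-u\|^2}{2\alpha}.\tag{7}$$

*Proof* Take predictions at $v$ and $v'$, and let $\Delta$ denote differences. Adding the two inequalities (4) gives $\langle\Delta F,\Delta\hat v\rangle\ge0$. By (5),

$$2\langle\Delta F,\Delta v\rangle\ge\alpha\|\Delta F\|^2+\|\Delta F\|_G^2.$$

This proves (6), the monotonicity, and the uniqueness of $F(v)$ and $\hat v$. The uniqueness of $\theta(\hat x)$ then follows from (4). The first inequality in (7) is (4). The second follows from (5) and $2\langle F,NF\rangle\ge\alpha\|F\|^2$. □

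Summing (7) and the multiplier updates, we obtain, for every $x$ and $u=(Bx,0)$,

$$\bar\theta_t+\frac{\|v^t-u\|^2}{2\alpha t}\le\theta(x)-\langle\bar\lambda^t,r(x)\rangle+\frac{\|v^0-u\|^2}{2\alpha t},\qquad r(\bar x^t)=\frac{\lambda^0-\lambda^t}{\alpha t}.\tag{8}$$

**Theorem 3.1** (Exact convergence criterion) *Let $p^*$ be finite. The following are equivalent:*

(a) *$\liminf_j\theta(x^j)\ge p^*$ for every admissible sequence $\{x^j\}$;*

(b) *$\theta(\bar x^t)\to p^*$;*

(c) *$\bar\theta_t\to p^*$.*

*When they hold, $r(\bar x^t)=o(t^{-1/2})$.*

*Proof* Convexity gives $\theta(\bar x^t)\le\bar\theta_t$, and (8) with feasible $x$ gives $\limsup\bar\theta_t\le p^*$. Hence (b) implies (c).

Assume (c). By (8), $\limsup\|v^t\|^2/(2\alpha t)\le\theta(x)-p^*$ for every feasible $x$. Thus $v^t=o(\sqrt t)$, and so $\bar\lambda^t=o(\sqrt t)$ and $r(\bar x^t)=o(t^{-1/2})$.

Let $\{x^j\}$ be admissible, with $|x^j|\,\|r(x^j)\|\le c$. Feasible terms satisfy $\theta(x^j)\ge p^*$, so we may assume $r(x^j)\ne0$. Fix $M>0$ and apply (8) with $x=x^j$ and $t=\lceil M/\|r(x^j)\|^2\rceil$. The inner product tends to zero, and we get

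$$p^*\le\liminf_j\theta(x^j)+\frac{c^2}{2\alpha M}.$$

Letting $M\to\infty$ proves (a).

Assume (a). We claim that $v^t=O(\sqrt t)$. Otherwise, consider the times $t$ at which $\|v^t\|/\sqrt t$ exceeds all its earlier values, and put $R=\|v^t\|$. Along these times $R/\sqrt t\to\infty$, and $\|v^k\|\le R$ for $1\le k\le t$. Fix a feasible $x^\circ\in\operatorname{dom}\theta$. By (8), for large such $t$,

$$|\bar x^t|=O(R),\qquad\|r(\bar x^t)\|=O(R/t),\qquad\theta(\bar x^t)\le-\frac{R^2}{4\alpha t}.$$

The points $x'=x^\circ+(\sqrt t/R)(\bar x^t-x^\circ)$ satisfy $|x'|=O(\sqrt t)$ and $\|r(x')\|=O(1/\sqrt t)$, so they form an admissible sequence. By convexity, $\theta(x')\le O(1)-R/(4\alpha\sqrt t)\to-\infty$, which contradicts (a).

The claim and (8) show that $\{\bar x^t\}$ is admissible. Hence $\liminf\theta(\bar x^t)\ge p^*$, which proves (b). □

*Remark 3.2* Condition (a) does not involve $\alpha$, $\beta$ or $v^0$. It holds when $d^*=p^*$, because $\theta(x)\ge\inf\mathcal L_0(\cdot,\lambda)+\langle\lambda,r(x)\rangle$ for every $\lambda$. For ADMM and MHD-ALM with all $A_i$ of full column rank, $|x|$ can be replaced by $\|x\|$ in Definition 2.1.

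To find the limit when (a) fails, we compare the iterates with a regularization path, as is done for the linear drift in [13, 14]. Here the relevant scale is $\sqrt k$. Since $F$ is monotone and continuous, for each $s>0$ there is a unique $z(s)$ with

$$z(s)+2sF(z(s))=0.$$

Let $(X(s),\Lambda(s),f(s))$ be a prediction at $z(s)$.

**Lemma 3.3** *Let $\beta=1$, let $\theta$ be definable, and let $p^*,d^*$ be finite. There are $\Theta\in\mathbb R$, $P\ge0$ and $\omega=(\xi,\zeta)$ with $\|\xi\|^2=\|\zeta\|^2=2P$ such that, as $s\to\infty$,*

$$(BX(s),\Lambda(s))=\sqrt s\,(\omega+o(1)),\qquad\big(f(s),r(X(s))\big)=-\frac{\omega+o(1)}{2\sqrt s},\qquad\theta(X(s))=\Theta+o(1),\tag{9}$$

$$v^k=\sqrt s\,(\omega+o(1))\quad\text{for }s=\alpha k,\tag{10}$$

$$\theta(x)\ge\Theta+2P+o(1)+\langle\Lambda(s),r(x)\rangle+\langle f(s),Bx\rangle\quad\text{for all }x.\tag{11}$$

*The error in (11) does not depend on $x$. If $\theta$ is semialgebraic, every $o(1)$ is $O(s^{-\eta})$ for some $\eta\in(0,1/2)$.*

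*Proof* Since $d^*$ is finite, there is $C$ such that

$$\theta(x)\ge-C-C\|r(x)\|\quad\text{for all }x.\tag{12}$$

The first inequality of (7) at $v=z(s)$, with a fixed feasible $x\in\operatorname{dom}\theta$, gives

$$\theta(X(s))\le\theta(x)-\frac{\|z(s)\|^2}{2s}+\frac{|x|\,\|z(s)\|}{2s}.$$

Together with (12) and $\|r(X(s))\|\le\|z(s)\|/(2s)$, this shows that $\psi(s)=z(s)/\sqrt s$ and $\theta(X(s))$ are bounded for large $s$. Both are definable, so they have limits $\omega$ and $\Theta$. Now (9) follows from (5).

Each coordinate of the definable function $s\psi'(s)$ has a limit in $[-\infty,\infty]$. This limit is zero because $\psi$ is bounded. Hence $z'(s)=(\omega+o(1))/(2\sqrt s)$, and so $z(s+\alpha)-T(z(s))=o(s^{-1/2})$. Since $T$ is nonexpansive, summing these errors gives $v^k-z(\alpha k)=o(\sqrt k)$, which is (10).

Put $P=\|\xi\|^2/2$ and $Q=\|\zeta\|^2/2$. Inequality (4) at $z(s)$ gives (11) with $P+Q$ in place of $2P$. Use it at time $\rho^2s$ with $x=X(s)$, and let $s\to\infty$. We get $\rho Q+P/\rho\ge P+Q$ for all $\rho>0$. Equality holds at $\rho=1$, so the derivative there vanishes, and $P=Q$.

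In the semialgebraic case, Lemma 2.1(ii) shows that $\psi-\omega$, $s\psi'$ and $\theta(X(s))-\Theta$ are $O(s^{-\eta})$ for some $\eta\in(0,1/2)$. The same steps then give the stated error bounds. □

**Theorem 3.2** (Ergodic limit) *Let $\theta$ be definable and let $p^*,d^*$ be finite. Then the function $\varphi$ in (3) is differentiable at $\beta$, and*

$$\lim_{t\to\infty}\bar\theta_t=\varphi(\beta)-\beta\varphi'(\beta).\tag{13}$$

*The vectors $\sqrt{\beta/(\alpha k)}\,B\hat x^k$ and $\lambda^k/\sqrt{\alpha\beta k}$ converge, and both limits have squared norm $2\beta\varphi'(\beta)$. Moreover,*

$$d^*\le\varphi(\beta)-\beta\varphi'(\beta)\le\varphi(\beta)+\beta\varphi'(\beta)\le p^*.\tag{14}$$

*Proof* We first identify $\Theta$ and $P$. Taking $x=X(s)$ in (3) gives $\varphi(\gamma)\le\Theta+\gamma P$. Since $r(X(s))\to0$, we have $\Theta\ge d^*$. Letting $s\to\infty$ in (11) with feasible $x$ gives $p^*\ge\Theta+2P$.

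For $r(x)\ne0$, put $c=(1+|x|)\|r(x)\|$ and $s=(1+|x|)/(2\|r(x)\|)$. Then $s\to\infty$ as $r(x)\to0$, and

$$\sqrt s\,\|r(x)\|+\frac{|x|}{2\sqrt s}\le\sqrt{2c}.$$

Given $\varepsilon>0$, (9) and (11) therefore yield, whenever $\|r(x)\|$ is small enough,

$$\theta(x)+\gamma c\ge\Theta+2P-\varepsilon-(\sqrt{2P}+\varepsilon)\sqrt{2c}+\gamma c\ge\Theta+2P-\varepsilon-\frac{(\sqrt{2P}+\varepsilon)^2}{2\gamma}.$$

As $c-|x|\,\|r(x)\|\to0$, we conclude that

$$\Theta+2P-P/\gamma\le\varphi(\gamma)\le\Theta+\gamma P\qquad(\gamma>0).$$

The two bounds have the same value and derivative at $\gamma=1$. Hence $\varphi(1)=\Theta+P$ and $\varphi'(1)=P$. This proves (14), and the statement on the vectors follows from (10).

It remains to prove $\bar\theta_t\to\Theta$. Fix $\rho>1$, put $s=\alpha t$ and $t'=\lceil\rho^2t\rceil$, and let $W_t$ be the mean of $\theta(\hat x^k)$ over $t\le k<t'$. By (10), the mean of $r^k$ over this window is

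$$\frac{\lambda^t-\lambda^{t'}}{\alpha(t'-t)}=-\frac{\zeta+o(1)}{(1+\rho)\sqrt s}.$$

On the window, $\langle f(s),B\hat x^k\rangle\ge-\rho P+o(1)$. Averaging (11) over $x=\hat x^k$ gives

$$W_t\ge\Theta+2P-\frac{2P}{1+\rho}-\rho P+o(1)\ge\Theta-(\rho-1)P+o(1).$$

Next average (7) over the window with $x=X(s)$. Here

$$-\langle\hat\lambda^k,r(X(s))\rangle\le\rho P+o(1),\qquad\|v^t-u\|^2=2Ps+o(s),\qquad\|v^{t'}-u\|^2\ge2P\rho^2s+o(s).$$

Hence $W_t\le\Theta+(\rho-1)P+o(1)$.

Along the sequence $t_0=1$, $t_{j+1}=\lceil\rho^2t_j\rceil$, we thus have $\limsup_j|\bar\theta_{t_j}-\Theta|\le(\rho-1)P$. By (12), $\theta(\hat x^k)\ge-C'$ for some $C'$, so $t(\bar\theta_t+C')$ is nonnegative and nondecreasing. For $t_j\le t\le t_{j+1}$ this gives

$$\frac{t_j}{t_{j+1}}(\bar\theta_{t_j}+C')\le\bar\theta_t+C'\le\frac{t_{j+1}}{t_j}(\bar\theta_{t_{j+1}}+C').$$

Letting $j\to\infty$ and then $\rho\downarrow1$ proves (13). □

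The error in (10) is too large to control a single step $v^{k+1}-v^k$. To remove the averaging we need a much more accurate approximate orbit.

**Theorem 3.3** (Asymptotic expansion) *Let $T:\mathbb R^\nu\to\mathbb R^\nu$ be any semialgebraic map that is nonexpansive in the Euclidean norm, and put $E=I-T$. There is a semialgebraic curve $w$ such that, as $t\to\infty$,*

$$w'(t)+E(w(t))=O(1/t),\qquad w(t+1)-T(w(t))=O(1/t).\tag{15}$$

*Consequently there are finitely many rational numbers $a_j\in(0,1]$ and vectors $c_j$ such that, for every $v$,*

$$T^k(v)=w(k)+O(\log k)=\sum_jc_jk^{a_j}+O(\log k).$$

*Proof* For $w\in K$, let $\deg w$ be its leading exponent, with $\deg0=-\infty$. For a vector, take the maximum over the coordinates. The operator $D=t\,d/dt$ does not increase the degree. For $w\in K^\nu$ define

$$\delta(w)=Dw+tE(w),\qquad e(w)=\deg\delta(w).$$

We must find $w$ with $e(w)\le0$. We show that a positive value of $e$ can always be lowered, and that the values cannot accumulate at a nonnegative infimum without reaching it. Note that $E$ is monotone.

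*Step 1. If $e(w)>0$, there is $\tilde w$ with $e(\tilde w)<e(w)$.*

For real $c>0$, let $h_c(t)$ be the unique solution of

$$ch+t\big(E(w+h)-E(w)\big)=-\delta(w).$$

It is semialgebraic in $t$. Monotonicity gives $c\|h_c\|\le\|\delta(w)\|$ and $c\|h_c-h_{c'}\|\le|c-c'|\,\|h_{c'}\|$. Hence $a=\deg h_c$ is independent of $c$, and $a\le e(w)$. Moreover,

$$\delta(w+h_c)=Dh_c-ch_c.$$

If $a\le0$, any $c$ will do. If $a>0$, the choice $c=a$ cancels the leading term.

*Step 2. If $s>0$ and $e(w),e(\tilde w)\le s$, then $\deg(w-\tilde w)\le s$.*

For $h=w-\tilde w$, monotonicity gives $\langle Dh,h\rangle\le\langle\delta(w)-\delta(\tilde w),h\rangle$. If $a=\deg h>s$, the left side is asymptotic to a positive multiple of $t^{2a}$, while the right side is $O(t^{a+s})$. This is impossible.

Put $s_*=\max\{0,\inf_we(w)\}$. In Steps 3–5 we find $w$ with $e(w)\le s_*$. By Step 1, this forces $s_*=0$.

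*Step 3. A minimal set meeting a nested family of balls.*

Define

$$\Gamma w=(w,-Dw),\qquad\mathcal M=\{(w,tE(w))\mid w\in K^\nu\}.$$

The set $\mathcal M$ is closed and semialgebraic over $K$. For each rational $s>s_*$, choose $w_s$ with $e(w_s)\le s$, and put

$$\mathcal B_s=\{\mu\in K^{2\nu}\mid\deg(\mu-\Gamma w_s)\le s\}.$$

These balls are convex over $K$ and meet $\mathcal M$. By Step 2, they decrease as $s\downarrow s_*$.

Call a set *persistent* if it meets every $\mathcal B_s$. If a finite union is persistent, so is one of its members. Let $d$ be the least dimension of a persistent semialgebraic subset of $\mathcal M$. By Lemma 2.2, after a permutation of coordinates there is a persistent graph

$$\Sigma=\{(y,g(y))\mid y\in U\}\subseteq\mathcal M,$$

where $U\subseteq K^d$ is open, $g$ is $C^3$, and $|\partial_jg_h|\le1$. Let $\pi$ be the projection to $K^d$. If $d=0$, then $\Sigma$ is a point and Step 4 is trivial.

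*Step 4. The graph is nearly affine on small balls.*

Let $Z$ be the union of $\partial U$ and the boundaries of the finitely many sets $\{y\in U\mid\partial_i^2\partial_jg_h(y)\ge0\}$. Then $Z$ is closed and $\dim Z<d$. The set $\overline\Sigma\cap\pi^{-1}(Z)$ lies in $\mathcal M$. It has dimension less than $d$, because it is covered by $\overline\Sigma\setminus\Sigma$ and the graph of $g$ over $U\cap Z$. By the minimality of $d$, it misses some ball $\mathcal B_\sigma$.

We claim that $\pi\mathcal B_\sigma$ misses $Z$. Otherwise, take $(y,g(y))\in\mathcal B_\sigma$, join $y$ by a segment to a point of $Z\cap\pi\mathcal B_\sigma$, and let $y_1$ be the first point of $Z$ on this segment. We have $y_1\ne y$ by the choice of $\sigma$. The segment $[y,y_1)$ lies in $U$, and $g$ is Lipschitz on it with a real constant. So the graph has a limit point above $y_1$. This point lies in $\mathcal B_\sigma\cap\overline\Sigma\cap\pi^{-1}(Z)$, a contradiction.

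Thus $\pi\mathcal B_\sigma\subseteq U$, and no $\partial_i^2\partial_jg_h$ changes sign there. For $y\in\pi\mathcal B_\sigma$, the segment with center $y$ and half-length $t^\sigma$ in the $i$th coordinate direction lies in $\pi\mathcal B_\sigma$. On it, $\partial_jg_h$ is convex or concave, and bounded by $1$. Its derivative at the center lies between the two chord slopes, so

$$|\partial_i\partial_jg_h(y)|\le2t^{-\sigma}.$$

Fix a rational $s$ with $s_*<s<(s_*+\sigma)/2$, and let $g_0$ be the first-order Taylor polynomial of $g$ at a point of $\pi\mathcal B_s$. Then

$$\deg\big(g(y)-g_0(y)\big)\le2s-\sigma<s_*\qquad(y\in\pi\mathcal B_s).\tag{16}$$

*Step 5. An affine equation needs no new denominators.*

Define the affine map $\ell(y,\tilde y)=\tilde y-g_0(y)$. The entries of its linear part $\ell_0$ have degree at most $0$. Choose $q$ such that $w_s$ and all coefficients of $\ell$ have exponents in $q^{-1}\mathbb Z$. Then choose a rational $s'\in(s_*,s)$ with $(s_*,s']\cap q^{-1}\mathbb Z=\emptyset$.

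Since $\Sigma$ meets $\mathcal B_{s'}$, (16) gives $\deg\ell(\Gamma w_{s'})\le s'$. Write

$$w_{s'}=w^{(1)}+w^{(2)}+w^{(3)},$$

where $w^{(1)}$ is the finite sum of the terms with positive exponents in $q^{-1}\mathbb Z$, $w^{(2)}$ is the finite sum of the other terms with positive exponents, and $\deg w^{(3)}\le0$. Then

$$\deg\big(\ell(\Gamma w^{(1)})+\ell_0(\Gamma w^{(2)})\big)\le s'.$$

All exponents of the first summand lie in $q^{-1}\mathbb Z$, and no exponent of the second does. There is no cancellation between them. So $\deg\ell(\Gamma w^{(1)})\le s'$, and hence $\deg\ell(\Gamma w^{(1)})\le s_*$.

By Step 2, $\deg(w_{s'}-w_s)\le s$. The choice of $q$ then gives $\deg w^{(2)}\le s$, so $\Gamma w^{(1)}\in\mathcal B_s$. Let $(w,tE(w))$ be the point of $\Sigma$ with the same projection as $\Gamma w^{(1)}$. By (16),

$$\deg(w-w^{(1)})\le s_*,\qquad\deg\big(tE(w)+Dw^{(1)}\big)\le s_*.$$

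Therefore $e(w)\le s_*$. As noted above, $s_*=0$, which proves the first estimate in (15).

Finally, $e(0)\le1$, so Step 2 gives $\deg w\le1$. Thus $w''(t)=O(1/t)$, and the second estimate in (15) follows. Summing it and using nonexpansiveness gives $T^k(v)-w(k)=O(\log k)$. The finite sum in the statement consists of the terms of $w$ with positive exponents. □

*Remark 3.3* The logarithm is necessary: the orbits of $T(v)=v+1+1/\max\{v,1\}$ are $k+\log k+O(1)$. The nested balls follow the idea of Kaplansky's pseudo-convergence [19]. Bounding a derivative through the sign of the next one is a device from Gromov's proof of Yomdin's lemma [20].

**Theorem 3.4** (Nonergodic limit) *Let $\theta$ be semialgebraic and let $p^*,d^*$ be finite. There is $\kappa>0$, depending on the problem and the method, such that*

$$\theta(\hat x^k)=\varphi(\beta)-\beta\varphi'(\beta)+O(k^{-\kappa}),\qquad\|r(\hat x^k)\|+\|v^{k+1}-v^k\|=O\Big(\frac{\log k}{\sqrt k}\Big).$$

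*In particular, $\theta(\hat x^k)\to p^*$ if and only if condition* (a) *of Theorem 3.1 holds.*

*Proof* The map $T$ is semialgebraic and nonexpansive. Let $w$ be the curve from Theorem 3.3, and put $b_j=\|v^j-w(j)\|=O(\log j)$. By (10), $\deg w\le1/2$, so (15) gives $F(w(j))=O(j^{-1/2})$. By (6) and (15),

$$\alpha\|F(v^j)-F(w(j))\|_G^2\le b_j^2-b_{j+1}^2+O\Big(\frac{\log j}j\Big).$$

Summation gives $\sum_{j=k}^{2k-1}\|F(v^j)\|_G^2=O(\log^2k)$. Condition 2.1(iii) and the monotonicity of $\|F(v^j)\|$ now yield

$$\|(f^k,r^k)\|=O(k^{-1/2}\log k).\tag{17}$$

Put $s=\alpha k$, $\varepsilon_k=k^{-\eta}\log k$ and $q_k=-\sqrt s\,\langle\zeta,r^k\rangle$. Apply (11) at time $\rho^2s$ with $x=\hat x^k$. By Lemma 3.3 and (17), uniformly for $\rho\in[1/2,2]$,

$$\theta(\hat x^k)\ge\Theta+2P-\rho q_k-P/\rho-O(\varepsilon_k).\tag{18}$$

Next apply (4) at $v^k$ with $x=X(s)$. Up to errors $O(\varepsilon_k)$, the three inner products $\langle\hat\lambda^k,r(X(s))\rangle$, $\langle\hat\lambda^k,r^k\rangle$ and $\langle f^k,BX(s)-B\hat x^k\rangle$ equal $-P$, $-q_k$ and $0$. Hence

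$$\theta(\hat x^k)\le\Theta+P-q_k+O(\varepsilon_k).\tag{19}$$

Combining (18) and (19), we get $(\rho-1)(q_k-P/\rho)\ge-O(\varepsilon_k)$. The choices $\rho=1\pm\sqrt{\varepsilon_k}$ give $q_k=P+O(\sqrt{\varepsilon_k})$. Now (18) with $\rho=1$ and (19) show that $\theta(\hat x^k)=\Theta+O(\sqrt{\varepsilon_k})$. The value of $\Theta$ was found in Theorem 3.2, and the last assertion follows from Theorem 3.1. □

*Remark 3.4* The limit (13) depends neither on the step size nor on the initial point. Since $\varphi$ is concave, the limit is nondecreasing in $\beta$. By Theorem 3.1, if it is smaller than $p^*$ for one constant penalty, no other constant penalty makes it equal to $p^*$.

## 4 Examples

Every example has the constraint $x_1-x_2=0$, an indicator function $\theta_2$, and

$$p^*=1\ \text{(attained)},\qquad d^*=0.$$

In each case $d^*=0$ because $\theta\ge0$ and there are points with $\theta(x)=0$ and arbitrarily small $r(x)$. For MHD-ALM, add a third block with $A_3=I$ and $\theta_3$ the indicator of $\{0\}$. Then $|x|=\|x_2\|$ on $\operatorname{dom}\theta$ for both methods, and Assumption 3.1 holds.

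DRS with step $1/\beta$ is (2) written in the variable $x_2^k-\lambda^k/\beta$. Since one function is an indicator, its objective values are those of ADMM up to an index shift. Exchanging the two blocks does not change $\varphi$.

### 4.1 Planar examples

Write $x_1=(\tau_1,\tau_2)$. Let $\theta_2$ be the indicator of $\{0\}\times\mathbb R$, and let

$$\theta_1(\tau_1,\tau_2)=\max\{1-g(\tau_1,\tau_2),0\}\quad\text{on }\mathbb R_+^2,$$

with $\theta_1=+\infty$ elsewhere and a concave function $g$ specified below. We have $|x|\,\|r(x)\|\ge\tau_1\tau_2-\|r(x)\|^2$, and the choice $x_2=(0,\tau_2)$ gives $|x|\,\|r(x)\|=\tau_1\tau_2$. Hence

$$\varphi(\beta)=\lim_{\varepsilon\downarrow0}\ \inf_{0\le\tau_1\le\varepsilon,\ \tau_2\ge0}\big\{\theta_1(\tau_1,\tau_2)+\beta\tau_1\tau_2\big\}.$$

**Example 4.1** Let $g=\tau_1^a\tau_2^{1-a}$ with rational $a\in(0,1)$. With $c=\tau_1\tau_2$ we have $g=\tau_1^{2a-1}c^{1-a}$ for $\tau_1>0$. Theorem 3.4 gives the following limits.

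| Exponent | $\varphi(\beta)$ | $\lim\theta(\hat x^k)$ |
|---|---|---|
| $a>1/2$ | $1$ | $1=p^*$ |
| $a=1/2$ | $\min_{0\le c\le1}(1-\sqrt c+\beta c)$ | $\max\{1-\frac1{2\beta},0\}$ |
| $a<1/2$ | $0$ | $0=d^*$ |

The first row disproves the conjecture of [8], for every step and every initial point. The other rows satisfy the stated assumptions of [4]. They show that Theorem 3.4 there needs a further hypothesis, such as the saddle point used in its proof.

**Example 4.2** Definability cannot be dropped from Theorem 3.2. Let

$$g(\tau_1,\tau_2)=\inf_{i\in\mathbb N,\ i\ge1}\frac1i\big(2^{i^2}\tau_1+2^{-i^2}\tau_2\big).$$

Since $\theta\ge0$, (8) gives $v^t=O(\sqrt t)$. The two coordinates of $\bar x_1^t$ are therefore $O(1/\sqrt t)$ and $O(\sqrt t)$. For $\sqrt t=2^{j^2}$, the term $i=j$ shows that $\bar\theta_t\ge\theta(\bar x^t)\ge1-O(1/j)$.

For $\sqrt t=2^{j^2+j}$ with $j\ge4$, take $x_1=(1/(j\sqrt t),\sqrt t/j)$ and $x_2=(0,\sqrt t/j)$. The terms with $i\le j$ in $g(x_1)$ are at least $2^j/j^2$, and those with $i>j$ are at least $2^i/i^2$. Thus $\theta(x)=0$, and (8) gives $\bar\theta_t=O(1/j)$. Hence $\liminf\bar\theta_t=d^*$ and $\limsup\bar\theta_t=p^*$.

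### 4.2 Semidefinite examples

Here $\theta_1$ is the linear objective plus the indicator of the cone, $\theta_2$ is the indicator of the affine constraints, and the norm is the Frobenius norm. Matrix entries refer to $x_1$.

**Example 4.3** Consider

$$\min\{X_{22}\mid X\in\mathbb S_+^3,\ X_{33}=0,\ X_{22}+2X_{13}=1\}.$$

With $c=|x|\,\|r(x)\|$, the inequality $X_{13}^2\le X_{11}X_{33}$ gives $X_{22}\ge\max\{1-2\sqrt c,0\}-O(\|r(x)\|)$. For $0\le c\le1/4$, this bound is attained as $\varepsilon\downarrow0$ by

$$X_{11}=c/\varepsilon,\quad X_{33}=\varepsilon,\quad X_{13}=\sqrt c,\quad X_{22}=1-2\sqrt c,\quad X_{12}=X_{23}=0.$$

So $\varphi(\beta)=\min_{0\le c\le1/4}(1-2\sqrt c+\beta c)$, and

$$\theta(\hat x^k)\to\max\{1-2/\beta,0\}.$$

Every number in $[d^*,p^*)$ is the limit for some penalty.

**Example 4.4** Consider

$$\min\{\tau\mid X,Y\in\mathbb S_+^2,\ \tau\ge0,\ X_{11}=Y_{11}=0,\ X_{22}=Y_{12},\ \tau+X_{12}=1\}.$$

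The gap is shown by $X_{11}=Y_{11}=\varepsilon$, $X_{12}=1$, $X_{22}=Y_{12}=1/\varepsilon$, $Y_{22}=\varepsilon^{-3}$ and $\tau=0$. Along an admissible sequence in $\operatorname{dom}\theta$, however, $Y_{12}^2\le Y_{11}Y_{22}=O(1)$. Then $X_{22}=O(1)$ and $X_{12}^2\le X_{11}X_{22}\to0$, so $\tau\to1$. Condition (a) holds, and $\theta(\hat x^k)\to p^*$ by Theorem 3.4. Thus the conjecture of [8] also fails for semidefinite programs.

## 5 Conclusion

For ADMM, MHD-ALM and the other methods satisfying Condition 2.1, we characterized the convex programs with finite optimal value on which the averaged iterates recover that value. When both optimal values are finite, the limit is $\varphi(\beta)-\beta\varphi'(\beta)$, in the mean for definable problems and without averaging for semialgebraic ones.

Two questions remain open. (i) Does Theorem 3.4, without its rates, extend to all definable problems? Step 5 in the proof of Theorem 3.3 uses rational exponents, so it does not cover logarithmic or exponential objectives. (ii) Can the factor $\log k$ be removed from the residual bound (17)?
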